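# A Hinge-Loss View of the VC Dimension of Trainable Pauli Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum classifier with $d$ trainable angles, occurring in $Q$ Pauli rotations, has Vapnik-Chervonenkis (VC) dimension less than $2d\log_2(64eQ)$. The existing proof relies on Warren's theorem from real algebraic geometry. We give a short, self-contained proof of the slightly stronger bound $2d\log_2(20Q+15)$. For each realizable labeling, we minimize a squared hinge loss with a small high-frequency regularizer. The minimizer determines the labeling and has at most $d$ support vectors. Once these are fixed, counting monomials leaves at most $(4Q+3)^d$ possible minimizers. The argument uses only calculus and linear algebra.

## 1 Introduction

The output of a parameterized quantum circuit is a trigonometric polynomial in its angles, so bounding its capacity amounts to counting sign patterns. Such counts are usually taken from real algebraic geometry. How much of that theory does a capacity bound need?

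Anonymous (2026) bounds the VC dimension of several quantum model families. The leading and most general result, Theorem 3.1 there, covers trainable Pauli rotations with an arbitrary data encoding. Its proof covers the parameter torus by $2^d$ rational charts, clears denominators, and applies the sign-pattern bound of Warren (1968) on each chart. This follows the method of Goldberg & Jerrum (1995), which Caro & Datta (2020) had applied to quantum circuits.

The difficulty lies in the cited bound. Its standard proof (Anthony & Bartlett, 1999, Chapters 7–8) makes the zero sets regular by Sard's theorem. It then bounds the number of regions by the number of connected components of their intersections, and counts these through Bézout's theorem. Rónyai et al. (2001) found a short linear-algebra proof for *zero* patterns, but zero patterns do not distinguish positive from negative values.

The closest earlier argument we know is the critical point method of Basu et al. (2006, Chapters 12–13), surveyed by Basu (2014, Section 2.2). It reduces sign conditions to connected components of perturbed algebraic sets. It then adds high powers of the variables, so that the critical point equations form a Gröbner basis. We borrow this last device in trigonometric form, as well as the classical idea of perturbing thresholds. The reduction to connected components is replaced by a single minimization. Quadratic penalties as a proof tool appear in McShane (1973), and describing a classifier by its support vectors is the idea of sample compression (Littlestone & Warmuth, 1986). We are not aware of an earlier sign-pattern proof that combines them in this way.

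**Contributions.** This work looks for the least machinery that gives the full bound. Its results are:

- We prove Theorem 3.1 of Anonymous (2026), and the growth-function bound behind it, under the same assumptions and with smaller constants. No external sign-pattern or root-counting theorem is used.
- As an independent supplement, we shorten the proof of Theorem 3.2 of that paper, the exact VC dimension of univariate re-uploading.

## 2 Background

### 2.1 VC Dimension

A real-valued model $f_{\boldsymbol\theta}$ assigns to $\mathbf x$ the label $+1$ if $f_{\boldsymbol\theta}(\mathbf x)\ge0$, and $-1$ otherwise. Varying $\boldsymbol\theta\in\Theta\subseteq\mathbb R^d$ gives a hypothesis class $\mathcal H$. The growth function $\Pi_{\mathcal H}(m)$ is the largest number of labelings that $\mathcal H$ realizes on $m$ inputs. The VC dimension is the supremum of all $m$ with $\Pi_{\mathcal H}(m)=2^m$.

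### 2.2 Trainable Pauli Classifier

For a fixed architecture $A$ with Hermitian observable $\mathcal M_A$, let

$$f^A_{\boldsymbol\theta}(\mathbf x)=\langle0|^{\otimes n}U_A^\dagger(\mathbf x;\boldsymbol\theta)\,\mathcal M_A\,U_A(\mathbf x;\boldsymbol\theta)|0\rangle^{\otimes n}.\tag{1}$$

Each gate of $U_A$ is either independent of $\boldsymbol\theta$ or a rotation $R_P(\theta_j)=e^{-\mathrm i\theta_jP/2}$ about a Pauli word $P$. Gates of the first kind may depend on $\mathbf x$ in any way. The angle $\theta_j$ occurs in $q_j$ rotations, and $Q=\sum_{j=1}^dq_j\ge1$. We write $\mathcal H^A_{\rm pauli}$ for the hypothesis class. *Bounded reuse* means $\max_jq_j=O(1)$, so that $Q=O(d)$.

### 2.3 Trigonometric Polynomials

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, put $z_j=e^{\mathrm i\theta_j}$. For $k\in\mathbb Z^d$, the monomial $z^k=\prod_jz_j^{k_j}$ has degree $|k|=\sum_j|k_j|$. A trigonometric polynomial of degree at most $D$ is a complex linear combination of monomials with $|k|\le D$. Degree is subadditive under multiplication and does not increase under differentiation. A *critical point* of a real function is a zero of its gradient.

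## 3 Capacity Analysis

Section 3.1 compares the two proofs, and Section 3.2 states the bound and outlines the argument. The complete proof is in Appendix A.1.

### 3.1 Summary of Proof Strategies

Table 1 lists what each step replaces. The main saving is that we count isolated points only, and never study the shape of a zero set.

*Table 1: The earlier proof, including the standard proof of the bound it cites, and the present proof.*

| Task | Earlier proof | This work |
|---|---|---|
| Handle periodic parameters | $2^d$ rational charts | Not needed |
| Ensure general position | Regular intersections, by Sard's theorem | A Lipschitz image of $\mathbb T^d$ in $\mathbb R^{d+1}$ has volume zero |
| Reduce to $d$ inputs at a time | Topological induction on connected components | Minimize a loss |
| Count what remains | Component bound, by Bézout's theorem | Count monomials |

### 3.2 VC Dimension of Trainable Pauli Classifier

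**Theorem 3.1** (Growth function and VC upper bound)**.** *For every architecture $A$ as in Section 2.2 and every $m\ge1$,*

$$\Pi_{\mathcal H^A_{\rm pauli}}(m)\le(4Q+3)^d\sum_{s=0}^d2^s\binom ms.\tag{2}$$

*Consequently,*

$$\boxed{\mathrm{VCdim}(\mathcal H^A_{\rm pauli})<2d\log_2(20Q+15)<2d\log_2(64eQ),}$$

*which is $O(d\log d)$ under bounded reuse.*

*Proof sketch.* The outputs have degree at most $Q$ in $\boldsymbol\theta$ (Lemma A.1). For each realizable labeling, minimize a squared hinge loss plus a small multiple of $\sum_j\cos((2Q+1)\theta_j)$. The minimizer nearly meets every target margin, so it determines the labeling. For generic margins, it misses at most $d$ of them (Lemma A.2). Only these inputs, the support vectors, contribute to the gradient. Given them and their labels, there are at most $(4Q+3)^d$ critical points (Lemma A.3). This gives (2), and the binomial theorem gives the VC bound. □

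## 4 Conclusion

The capacity bound for trainable Pauli circuits follows from a short description of each labeling. On a fixed sample, it suffices to name at most $d$ labeled inputs and one of at most $(4Q+3)^d$ critical points. The quantum circuit enters only through the degree of its output.

## 5 Limitations and Future Directions

The gain is in simplicity. The order $d\log Q$ is unchanged, and the constants could also be improved by citing sharper forms of Warren's bound (Anthony & Bartlett, 1999, Theorem 8.3). The proof uses a global minimizer and gives no efficient training algorithm. We also do not decide whether the logarithm is necessary under bounded reuse.

## A Proofs for Quantum Models

Appendix A.1 proves Theorem 3.1 in full. Appendix A.2 contains the supplement on re-uploading and is not needed for that theorem.

### A.1 VC Dimension of Trainable Pauli Classifier

We first bound the degree of the output, using the usual Fourier expansion of a circuit (Schuld et al., 2021). We then choose the margins, count critical points, and combine the three facts.

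**Lemma A.1** (Degree of the output)**.** *For fixed $\mathbf x$, the function $\boldsymbol\theta\mapsto f^A_{\boldsymbol\theta}(\mathbf x)$ is a real trigonometric polynomial of degree at most $Q$.*

*Proof.* Since $P^2=I$,

$$R_P(\theta_j)=e^{-\mathrm i\theta_j/2}\Big(\frac{I+P}2+z_j\frac{I-P}2\Big).$$

The scalar phases cancel in (1). What remains is a linear combination of monomials $z^{k-k'}$ with $0\le k_j,k'_j\le q_j$, and these have degree at most $Q$. The output is real because $\mathcal M_A$ is Hermitian. □

**Lemma A.2** (Generic margins)**.** *Let $g_1,\dots,g_m:\mathbb T^d\to\mathbb R$ be smooth. There are $c\in[1,2]^m$ and $\delta\in(0,1)$ such that, at every $\boldsymbol\theta$, at most $d$ indices $i$ satisfy $\big||g_i(\boldsymbol\theta)|-c_i\big|\le\delta$.*

*Proof.* For each set $S$ of $d+1$ indices, let $K_S\subset\mathbb R^{d+1}$ be the compact image of the Lipschitz map $\boldsymbol\theta\mapsto(|g_i(\boldsymbol\theta)|)_{i\in S}$. Cutting the torus into $\ell^d$ equal cubes shows that $K_S$ is covered by $\ell^d$ cubes of side $O(1/\ell)$. Their total volume is $O(1/\ell)$, so $K_S$ has volume zero.

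Hence almost every $c\in[1,2]^m$ satisfies $(c_i)_{i\in S}\notin K_S$ for all $S$. Fix such a $c$. Take $\delta\in(0,1)$ smaller than each of the finitely many positive sup-norm distances from $(c_i)_{i\in S}$ to $K_S$. □

**Lemma A.3** (Critical point count)**.** *Let $p$ be a real trigonometric polynomial of degree less than the positive integer $N$, and let $\varepsilon>0$. Then $p+\varepsilon\sum_{j=1}^d\cos(N\theta_j)$ has at most $(2N+1)^d$ critical points on $\mathbb T^d$.*

*Proof.* Let $Z$ be any finite set of critical points. On $Z$ we have $\varepsilon N\sin(N\theta_j)=\partial_jp$, that is,

$$z_j^N=z_j^{-N}+p_j,\qquad\text{where } p_j=\frac{2\mathrm i}{\varepsilon N}\,\partial_jp\text{ has degree less than }N.$$

Suppose $k_j>N$, and let $e_j$ be the $j$-th unit vector. Multiplying by $z^{k-Ne_j}$ gives

$$z^k=z^{k-2Ne_j}+z^{k-Ne_j}p_j\quad\text{on }Z.$$

Both terms on the right have degree less than $|k|$, because $|k_j-2N|<k_j$ and $|k-Ne_j|=|k|-N$. Complex conjugation gives the same reduction when $k_j<-N$. By induction on degree, every trigonometric polynomial agrees on $Z$ with a linear combination of the $(2N+1)^d$ monomials with all $|k_j|\le N$.

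Trigonometric polynomials also give every function on $Z$. Indeed, fix $u\in Z$, and for each other $v\in Z$ choose a coordinate $j(v)$ in which $u$ and $v$ differ. Then $\prod_{v\ne u}(z_{j(v)}-e^{\mathrm iv_{j(v)}})$ is nonzero at $u$ and zero on the rest of $Z$. Therefore $|Z|=\dim\mathbb C^Z\le(2N+1)^d$. □

**Theorem A.4** (Restatement of Theorem 3.1)**.** *The class $\mathcal H^A_{\rm pauli}$ satisfies (2), and*

$$\boxed{\mathrm{VCdim}(\mathcal H^A_{\rm pauli})<2d\log_2(20Q+15)<2d\log_2(64eQ).}$$

*Under bounded reuse, this is $O(d\log d)$.*

*Proof.* Fix inputs $\mathbf x_1,\dots,\mathbf x_m$. Let $Y\subseteq\{-1,+1\}^m$ be the set of realized labelings, and choose parameters $\mathbf w_y$ realizing each $y\in Y$. Set

$$g_i(\boldsymbol\theta)=a\big(f^A_{\boldsymbol\theta}(\mathbf x_i)+b\big).$$

Choose $b>0$ so small that adding it leaves every negative value $f^A_{\mathbf w_y}(\mathbf x_i)$ negative. Then choose $a>0$ so large that $y_ig_i(\mathbf w_y)\ge2$ for all $i$ and all $y\in Y$.

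Take $c$ and $\delta$ from Lemma A.2, and put $N=2Q+1$ and $\varepsilon=\delta^2/(2d)$. All these choices are shared by all labelings. For $y\in Y$, let $\boldsymbol\theta_y$ be a minimizer, on the compact torus, of

$$L_y(\boldsymbol\theta)=\sum_{i=1}^m\max\{0,\,c_i-y_ig_i(\boldsymbol\theta)\}^2+\varepsilon\sum_{j=1}^d\cos(N\theta_j).$$

**Step 1: The minimizer determines the labeling.** The first sum vanishes at $\mathbf w_y$, so $L_y(\boldsymbol\theta_y)\le L_y(\mathbf w_y)\le d\varepsilon$. The cosine term is at least $-d\varepsilon$, so the first sum at $\boldsymbol\theta_y$ is at most $2d\varepsilon=\delta^2$. Thus

$$y_ig_i(\boldsymbol\theta_y)\ge c_i-\delta>0\qquad\text{for all }i.\tag{3}$$

In particular, $y\mapsto\boldsymbol\theta_y$ is injective.

**Step 2: There are at most $d$ support vectors.** Let $S=\{i:y_ig_i(\boldsymbol\theta_y)<c_i\}$. By (3), each $i\in S$ satisfies $c_i-\delta\le|g_i(\boldsymbol\theta_y)|<c_i$. Lemma A.2 gives $|S|\le d$.

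**Step 3: Count the minimizers.** The function $t\mapsto\max\{0,t\}^2$ has derivative $2\max\{0,t\}$ everywhere. Hence $\nabla L_y(\boldsymbol\theta_y)=0$, and indices outside $S$ contribute nothing to this gradient. So $\boldsymbol\theta_y$ is a critical point of

$$\sum_{i\in S}(c_i-y_ig_i)^2+\varepsilon\sum_{j=1}^d\cos(N\theta_j).\tag{4}$$

By Lemma A.1, the first sum has degree at most $2Q<N$. By Lemma A.3, the function (4) has at most $(4Q+3)^d$ critical points. It is determined by $S$ and $(y_i)_{i\in S}$, for which there are at most $\sum_{s\le d}2^s\binom ms$ choices. Together with Step 1, this proves (2).

**Step 4: Convert the count into a VC bound.** For $0<\lambda\le1$, the binomial theorem gives

$$\sum_{s=0}^d2^s\binom ms\le\lambda^{-d}(1+2\lambda)^m.\tag{5}$$

Suppose $m\ge1$ points are shattered. Taking $\lambda=1/5$ and using $7/5<\sqrt2$, we get

$$2^m\le(20Q+15)^d\,(7/5)^m<(20Q+15)^d\,2^{m/2}.$$

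Hence $m<2d\log_2(20Q+15)$. Finally, $20Q+15\le35Q<64eQ$, and $Q=O(d)$ gives the bounded-reuse claim. □

For $m\ge d$, taking $\lambda=d/(2m)$ in (5) gives $\Pi_{\mathcal H^A_{\rm pauli}}(m)\le(14eQm/d)^d$. This implies the growth bound $(32eQm/d)^d$ of Anonymous (2026, Proposition A.6).

### A.2 VC Dimension of Univariate n-Qubit Re-Uploading Classifier

This model takes an input $x\in[0,2\pi]$. Each of $n$ qubits starts in $|0\rangle$ and runs its own branch

$$W^{(r)}R_{a_{r-1}}(x)\cdots W^{(1)}R_{a_0}(x)W^{(0)}.$$

The Pauli axes $a_s$ are fixed. Each $W^{(s)}$ has three trainable Euler angles and ranges over all single-qubit unitaries up to phase, so $d=3n(r+1)$. For $n\ge2$, the gates $\mathrm{CNOT}_{0\to1},\dots,\mathrm{CNOT}_{n-2\to n-1},\mathrm{CNOT}_{n-1\to0}$ follow in this order. The observable is $Z_{n-1}$.

We keep the factorization and the sine products of Anonymous (2026), and the upper-bound argument of Dudley (1978). Fejér-Riesz factorization and exact circuit synthesis are replaced by a first-order expansion, known in magnetic resonance as the small-tip-angle approximation (Pauly et al., 1989).

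**Theorem A.5** (Anonymous, 2026, Theorem 3.2)**.** *For $n,r\ge1$, this classifier satisfies*

$$\boxed{\mathrm{VCdim}=2nr+1=\tfrac23d-2n+1.}$$

*Proof.* The CNOT gates write the parity of all bits into the last qubit. The output $f$ is therefore the product of the $Z$-expectations of the $n$ branches. Each factor has degree at most $r$ in $x$, by Lemma A.1 with $x$ as the angle.

**Upper bound.** All outputs lie in a real vector space of dimension $2nr+1$. For any $2nr+2$ inputs, there is thus a relation $\sum_i\lambda_if(x_i)=0$ valid for all outputs, with some $\lambda_i<0$. Label $x_i$ by $-1$ exactly when $\lambda_i<0$. An output realizing this labeling would make the sum positive, so none exists.

**Lower bound.** We first show that a branch can output $t\,u(x)+O(t^2)$, as $t\to0$, for any real trigonometric polynomial $u$ of degree at most $r$. Write $u(x)=\operatorname{Re}\sum_{s=0}^r\gamma_se^{\mathrm i(r-s)x}$. After absorbing fixed basis changes into the $W^{(s)}$, every encoding gate is $\operatorname{diag}(1,e^{\mathrm ix})$ up to phase. Choose

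$$W^{(s)}=\exp\left[\frac t2\begin{pmatrix}0&-\bar\gamma_s\\ \gamma_s&0\end{pmatrix}\right].$$

Up to phase, the final state is $|0\rangle+\frac t2\sum_s\gamma_se^{\mathrm i(r-s)x}|1\rangle+O(t^2)$. Its $X$-expectation is $t\,u(x)+O(t^2)$. Absorbing a final Hadamard gate into $W^{(r)}$ makes this the $Z$-expectation.

Now label $2nr+1$ distinct points of the circle arbitrarily. The number of cyclic label changes is even, hence at most $2nr$. Pick a point $\xi$ strictly inside each gap where the label changes. Split these points into $n$ possibly empty groups $G_0,\dots,G_{n-1}$, each of even size at most $2r$. Then

$$u_j(x)=\prod_{\xi\in G_j}\sin\frac{x-\xi}2$$

is a real trigonometric polynomial of degree at most $r$. The product $\prod_ju_j$ vanishes exactly at the chosen points $\xi$ and changes sign at each. After negating $u_0$ if necessary, it has the prescribed strict sign at every input. For small $t>0$, so does the output $f=t^n\prod_ju_j+O(t^{n+1})$. □
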